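# A cube-root law for cost errors in dynamic lot size models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The worst-case loss caused by inaccurate cost inputs is studied for uncapacitated lot size models with constant set-up costs, linear holding costs and arbitrary deterministic demand over $T$ periods. First, for one item, the exact loss factor of an optimal solution is found when the ratio of set-up cost to holding cost has been underestimated by a factor $\alpha$. It is at most $2+\frac12\sqrt{\alpha\ln T}$. Secondly, if this ratio is known only up to a factor $\alpha$, one solution stays within a factor $\frac13(\alpha\ln T)^{1/3}+4$ of the optimum for all admissible inputs, and the constant $\frac13$ is best possible. Thirdly, for $\alpha\ge\ln^2T$ the order $(\alpha\ln T)^{1/3}$ is attainable in multi-stage, multi-product networks of any size with nonnegative echelon holding costs. Here all cost inputs may err independently, and $\alpha$ is the product of the error factors for set-up and holding costs. The worst case over all networks, shared set-ups being allowed, is determined up to a constant factor for every $\alpha\le T^2$.

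**Keywords:** Inventory, lot sizing, sensitivity analysis, minimax regret, multi-stage systems

## 1. Introduction

This paper determines how much can be lost when a dynamic lot size problem has to be solved with badly known costs. If the uncertainty is a large factor $\alpha$, the loss of a well chosen solution grows like the cube root of $\alpha\ln T$. This bound does not depend on the demand, on the number of products or stages, or on the number of inputs that are wrong.

For the EOQ model the corresponding question was settled by Lowe and Schwarz [9] and Dobson [6]. The best order quantity loses a factor of order $\alpha^{1/4}$. For the model of Wagner and Whitin [19], Richter [12] posed two questions: (i) for which cost inputs does an optimal solution remain optimal, and (ii) how good is it when the inputs change very much? Question (i) has been studied in detail, also for backlogging and for several levels [5,13,17,18].

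For question (ii), Theorem 5 of [12] gives a bound that is linear in the error. It yields the guarantee $\sqrt\alpha$ for one item, if the geometric mean of the possible cost ratios is used. For networks with independent errors the same reasoning yields $\alpha$. No better bounds for arbitrary demand are known to the author. Approximation results for multi-stage and joint replenishment problems, such as [4,10,15], take the cost inputs as exact.

Let $L=\ln T$. The worst-case loss factor of the best solution is shown to have the following order.

| | $1\le\alpha\le L^2$ | $L^2\le\alpha\le T^2$ |
|---|---|---|
| one item | $\sqrt\alpha$ | $(\alpha L)^{1/3}$ |
| networks, shared set-ups allowed | $\min\{\alpha,\ L/\ln(e+L^2/\alpha)\}$ | $(\alpha L)^{1/3}$ |

Thus networks can be far more sensitive than one item to moderate errors. For large errors they are worse by a constant factor at most. For one item, the linear bound of [12] is also replaced by the exact worst case when the cost ratio increases, and the leading constant of the cube-root law is found.

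The network bounds have large constants, and the solution attaining them is not claimed to be computable in polynomial time. A polynomial algorithm is given for the weaker guarantee $O(L+\alpha^{1/3}L^{2/3})$, although the network problem is NP-hard even with known costs [3].

Several tools are taken from earlier work. The description of a network by routes follows Roundy [14]. Time grids with geometrically growing spacing are used in [4,10]. Comparing a minimizer with a union and an intersection is the lattice argument of Topkis [16]. The example in Section 6 is modelled on the lower bound for two-step shortcuts of a path [2].

## 2. The dynamic lot size problem

Let the periods be $0,1,\dots,T-1$, where $T\ge3$. There are no capacities, lead times, initial stocks or backlogs.

**One item.** Let $d_t\ge0$ be the demand, with $d_0>0$. A solution is identified with its set $S\ni0$ of set-up periods. Each demand is produced in the last set-up period not after it. The periods served by one set-up form its *lot*. The distance from $t$ back to its set-up is the *age* $a_t(S)$.

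Only the ratio of set-up cost to holding cost matters, so the holding cost per unit and period is put equal to one. With set-up cost $c$ the minimal cost is

$$f(c)=\min_S\,\{c|S|+H(S)\},\qquad H(S)=\sum_t d_ta_t(S). \tag{1}$$

The function $f$ is concave and nondecreasing, and $f(c)\ge c$. After a rescaling of the demand, uncertainty by a factor $\alpha$ means that $c\in[1,\alpha]$. The *loss factor* of $S$ is

$$R(S)=\max_{1\le c\le\alpha}\frac{c|S|+H(S)}{f(c)}.$$

By concavity the maximum is attained at an end of the interval. Let $R_1(\alpha,T)$ be the supremum of $\min_SR(S)$ over all demand vectors.

In the example of [12] the demand is $(3,2,1)$, and $f(c)=\min\{3c,\,2c+1,\,c+4\}$. Suppose that $c$ is only known to lie in $[\frac12,8]$. Then the solutions $\{0,1,2\}$, $\{0,1\}$ and $\{0\}$ have the loss factors $2$, $17/12$ and $3$.

**Networks.** Let there be finitely many *facilities* $i$ with set-up costs $c_i>0$, and finitely many *requirements* $p$. A requirement has a due period $t_p$, a weight $w_p\ge0$ and a *route* $(i_1,\dots,i_k)$, listed from upstream to downstream. Every facility is assumed to lie on some route.

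A solution is a family $S=(S_i)$ of sets of set-up periods such that every requirement has a chain

$$s_1\le\dots\le s_k\le t_p,\qquad s_j\in S_{i_j}.$$

The age $a_p(S)$ is the least value of $t_p-s_1$ over these chains. The cost of $S$ is $C(S)+H(S)$, where

$$C(S)=\sum_ic_i|S_i|,\qquad H(S)=\sum_pw_pa_p(S). \tag{2}$$

This covers every acyclic bill of materials with echelon holding costs $h_i\ge0$. The facilities are then the items. Each path $(i_1,\dots,i_k)$ and each period with external demand for $i_k$ give one requirement. Its weight is $h_{i_1}$ times the amount of $i_1$ that reaches this demand along the path. For fixed set-up periods it is optimal to produce everything as late as possible, which gives (2). Different products may also use the same facility, so shared set-ups are covered too.

Let the true inputs be any numbers satisfying

$$c_i\le c_i'\le\alpha_1c_i,\qquad w_p\le w_p'\le\alpha_2w_p,\qquad\text{and put }\ \alpha=\alpha_1\alpha_2. \tag{3}$$

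Primes mark quantities computed with the true inputs, and $f'$ is the true minimal cost. The weights contain the demand sizes. Hence (3) also allows relative errors in the demand, provided that only the set-up periods are fixed in advance.

The loss factor $R(S)$ is now the maximum of $(C'(S)+H'(S))/f'$ subject to (3). Let $R(\alpha,T)$ be the supremum of $\min_SR(S)$ over all networks and all $\alpha_1,\alpha_2\ge1$ with product $\alpha$. An optimal solution for $(c,w)$ has loss factor at most $\alpha$, so

$$1\le R_1(\alpha,T)\le R(\alpha,T)\le\alpha. \tag{4}$$

All constants implied by $O(\cdot)$ or by the word "order" are absolute.

## 3. Approximation of the optimal solution

Let one item be considered, and let a solution be kept after the set-up cost has risen. Put $G_0=0$ and

$$G_n=\min\Big\{\sum_{j=1}^n\frac{t_j}{t_j-t_{j-1}}:\ 0=t_0<t_1<\dots<t_n\le T-1,\ t_j\text{ integer}\Big\},$$

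$$\rho(\alpha,T)=\max_{0\le n\le T-1}\frac{\alpha(n+1)}{\alpha+G_n}. \tag{5}$$

**Lemma 1.** *Let $1\le n\le T-1$. Then $G_n\ge\max\{n,(n-1)^2/L\}$. If $\Lambda=\ln(T/(n+1))\ge1$, then $G_n\le2n+n^2/\Lambda$.*

**Proof.** Every term is at least one. For $j\ge2$ the $j$th term is at least $1/\ln(t_j/t_{j-1})$, and these logarithms sum to at most $L$. The Cauchy–Schwarz inequality gives the lower bound.

For the upper bound let $k=\lceil n/\Lambda\rceil\le n$, $t_1=1$ and $t_j=t_{j-1}+\lceil t_{j-1}/k\rceil$. Then every term is at most $k+1$. Moreover $t_j+k\le(1+1/k)(t_{j-1}+k)$, so that $t_n+k\le(k+1)e^{n/k}\le T$. □

**Theorem 1.** *Let $\alpha\ge1$, and let $S$ be optimal for the set-up cost $c$ in the one-item model. Then*

$$\alpha c|S|+H(S)\le\rho(\alpha,T)\,f(\alpha c).$$

*For all $\alpha$ and $T$, equality holds for some demand and some optimal $S$. Furthermore,*

$$1\le\rho(\alpha,T)\le\min\{\alpha,\ 2+\tfrac12\sqrt{\alpha L}\}.$$

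**Proof.** The bounds on $\rho=\rho(\alpha,T)$ follow from Lemma 1 and from $\alpha+(n-1)^2/L\ge2(n-1)\sqrt{\alpha/L}$.

By scaling, let $c=1$. Sums over $t$ below include only periods with $d_t>0$. The linear relaxation of the facility location formulation of (1) has the value $f(1)$ [8]. By duality there are numbers $\tau_t$ with

$$\sum_td_t\tau_t=f(1),\qquad\sum_{t\ge s}d_t\,(\tau_t-(t-s))^+\le1\quad\text{for all }s. \tag{6}$$

Consequently

$$f(1)\le H(S)+\sum_td_t(\tau_t-a_t(S))^+\le H(S)+\sum_{s\in S}\sum_{t\ge s}d_t(\tau_t-(t-s))^+\le H(S)+|S|,$$

and equality holds throughout. Let $s^-$ denote the predecessor of $s$ in $S$. For $s\in S\setminus\{0\}$ and $t$ in the lot of $s$ it follows that

$$0\le\tau_t-a_t(S)\le s-s^-,\qquad\sum_{t\text{ in the lot of }s}d_t(\tau_t-a_t(S))=1. \tag{7}$$

The inequality $\tau_t\ge a_t(S)$ also holds in the first lot.

Now let $Y$ be any solution. Put

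$$z=\sum_td_t(a_t(S)-a_t(Y))^+,\qquad\theta_s=\sum_{t\text{ in the lot of }s}d_t\big(\min\{\tau_t,a_t(Y)\}-a_t(S)\big)^+\quad(s\in S).$$

Then $\theta_s=0$ for $s\in Y$, and $0\le\theta_s\le1$ by (7). Also

$$\sum_td_t\min\{\tau_t,a_t(Y)\}=H(S)-z+\sum_s\theta_s.$$

By (6) the left side is at least $f(1)-|Y|$. Hence

$$|Y|+\sum_s\theta_s\ge|S|+z. \tag{8}$$

For $s\in S\setminus Y$, let $y(s)$ be the last set-up of $Y$ before $s$, and put

$$g_s=\frac{s-y(s)}{s-\max\{s^-,y(s)\}}.$$

A period $t$ contributes to $\theta_s$ only if $a_t(Y)-a_t(S)=s-y(s)$. By (7) its contribution is at most $d_t(s-\max\{s^-,y(s)\})$. Therefore

$$H(Y)\ge H(S)-z+\sum_{s\in S\setminus Y}g_s\theta_s. \tag{9}$$

Fix $y\in Y$, and take any $n$ periods $s_1<\dots<s_n$ of $S\setminus Y$ with $y(s_j)=y$. With $t_j=s_j-y$ and $t_0=0$ one has $g_{s_j}\ge t_j/(t_j-t_{j-1})$. Thus

$$\alpha+\sum_jg_{s_j}\ge\alpha+G_n\ge\frac\alpha\rho(n+1).$$

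Choose each $s$ with $y(s)=y$ at random with probability $\theta_s$, take expectations, and sum over $y$. Together with (9), (8) and $1\le\rho\le\alpha$ this gives

$$\alpha|Y|+H(Y)\ge H(S)-z+\frac\alpha\rho\Big(|Y|+\sum_s\theta_s\Big)\ge H(S)+\frac\alpha\rho|S|\ge\frac{\alpha|S|+H(S)}{\rho}.$$

For equality, let $n$ attain (5) and let $t_1,\dots,t_n$ attain $G_n$. Put $d_0=1$ and $d_{t_j}=1/(t_j-t_{j-1})$, with no other demand. For each $j$, a solution either has a set-up in $(t_{j-1},t_j]$ or pays at least one for holding $d_{t_j}$. So $S=\{t_0,\dots,t_n\}$ is optimal for $c=1$. At the set-up cost $\alpha$ it costs $\alpha(n+1)$, whereas $\{0\}$ costs $\alpha+G_n$. □

In the example, $\{0,1\}$ is optimal up to $c=3$. At $c=4$ the bound of [12] is $4/3$, Theorem 1 gives $\rho(4/3,3)=8/7$, and the actual ratio is $9/8$.

A falling set-up cost behaves differently. For the demand $(1,1,0)$ the solution $\{0\}$ is optimal at $c=1$, and it loses the factor $(\alpha+1)/2$ at $c=1/\alpha$. A square-root loss in one direction has to be balanced against a linear loss in the other. This is the source of the cube root.

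## 4. Robust solutions for one item

The next lemma bounds the minimal cost at any set-up cost by means of two given solutions.

**Lemma 2.** *For all solutions $U,Y$ and all $x\ge0$,*

$$f(x)\le H(U)+2x|Y|+\big(x^2\,|U|\,|Y|\,H(Y)\,L\big)^{1/3}.$$

**Proof.** Let $Z\supseteq Y$ be a solution. Call $s\in Z$ *inner* if neither $s$ nor its predecessor $s^-$ in $Z$ belongs to $Y$. Let $n(Z)$ be the number of inner set-ups, so that $|Z|\le n(Z)+2|Y|$.

Let $Q_s$ be the demand in the lot of $s$. Deleting an inner set-up $s$ lowers $n(Z)$ by one and raises $H(Z)$ by $\delta_s=(s-s^-)Q_s$. If $y$ is the last set-up of $Y$ before $s$, then

$$\delta_s\le(s-y)Q_s\cdot\ln\frac{s-y}{s^--y}.$$

Over all inner $s$, the first factors sum to at most $H(Y)$. The logarithms sum to at most $L$ in each lot of $Y$. Hence

$$\sum_{s\text{ inner}}\sqrt{\delta_s}\le M,\qquad\text{where }M=\sqrt{|Y|H(Y)L}. \tag{10}$$

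It will be shown that, for all $j\ge0$ and all $Z\supseteq Y$,

$$f(x)\le H(Z)+2x|Y|+4^{-j}x\,n(Z)+\tfrac32(1-2^{-j})\sqrt x\,M. \tag{11}$$

This is clear for $j=0$. Assume (11) for $j$, put $\theta=4^{-j}x$, and prove it for $j+1$ by induction on $n(Z)$. If some inner set-up has $\delta_s\le\theta/4$, delete it and use the induction on $n(Z)$.

Otherwise, divide the inner set-ups with $\delta_s<\theta$ into two classes by the parity of their position in $Z$. No class contains two neighbours, so deleting a class raises $H(Z)$ by the sum of its $\delta_s$. Apply (11) for $j$ to the two resulting solutions and take the average. The term $\theta n(Z)$ is then replaced by

$$\sum_{s\text{ inner}}\min\Big\{\theta,\frac{\theta+\delta_s}2\Big\}\le\sum_{s\text{ inner}}\Big(\frac\theta4+\frac34\sqrt{\theta\delta_s}\Big)\le\frac\theta4n(Z)+\frac34\sqrt\theta\,M.$$

The first inequality holds because $\min\{1,(1+\zeta^2)/2\}\le(1+3\zeta)/4$ for $\zeta\ge\frac12$. The second is (10). This proves (11) for $j+1$.

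Take $Z=U\cup Y$, for which $H(Z)\le H(U)$ and $n(Z)\le|U|$. If $xM=0$, let $j\to\infty$. Otherwise put $\nu=\sqrt x\,|U|/M$. It remains to check that

$$\inf_j\big\{4^{-j}\nu+\tfrac32(1-2^{-j})\big\}\le\nu^{1/3}.$$

Use $j=0,1,2$ on the intervals $[0,1]$, $[1,2]$, $[2,4]$, respectively. By concavity only the end points need checking, and there $\frac54\le2^{1/3}$ and $\frac{11}8\le4^{1/3}$. For $\nu\ge4$ let $j\to\infty$ and use $\frac32\le4^{1/3}$. □

**Theorem 2.** *For all $\alpha\ge1$,*

$$R_1(\alpha,T)\le\min\{\sqrt\alpha,\ \tfrac13(\alpha L)^{1/3}+4\}.$$

*For $\alpha\le T^2$ the order of $R_1(\alpha,T)$ is $\min\{\sqrt\alpha,(\alpha L)^{1/3}\}$. If $T\to\infty$ with $\alpha/L^2\to\infty$ and $\ln\alpha=o(L)$, then*

$$R_1(\alpha,T)=\big(\tfrac13+o(1)\big)(\alpha L)^{1/3}.$$

**Proof.** An optimal solution for $c=\sqrt\alpha$ has loss factor at most $\sqrt\alpha$.

For the second bound put $\sigma=\frac13(\alpha L)^{1/3}$. Let $U$ be optimal for $c=1$, and let $Y$ be optimal for $c=\alpha$. Since $\alpha|Y|\cdot H(Y)\le f(\alpha)^2/4$, the last term in Lemma 2 is at most

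$$3\sigma\Big(|U|\Big(\frac{xf(\alpha)}{2\alpha}\Big)^2\Big)^{1/3}\le\sigma\Big(|U|+\frac{xf(\alpha)}\alpha\Big).$$

Also $|Y|\le f(\alpha)/\alpha$. With $k=\lceil(\sigma+2)f(\alpha)/\alpha\rceil$ it follows that

$$f(x)-xk\le H(U)+\sigma|U|\qquad\text{for all }x\ge0. \tag{12}$$

If $|U|\le k$, take $S=U$. Otherwise let $S$ have the least holding cost among all solutions with at most $k$ set-ups. This least cost is a convex function of $k$ [1,18], so $H(S)=f(x)-xk$ for some $x\ge0$. Moreover $H(S)\le H(Y)$, since $|Y|\le k$. In both cases

$$|S|\le\min\{k,|U|\},\qquad H(S)\le H(U)+\sigma|U|,\qquad H(S)\le f(\alpha).$$

Thus $S$ costs at most $(\sigma+1)f(1)$ at $c=1$. At $c=\alpha$ it costs at most $\alpha k+f(\alpha)\le(\sigma+4)f(\alpha)$.

For the lower bounds let $t_1,\dots,t_n$ attain $G_n$, and let $\lambda=\alpha/G_n$. Put $d_0=1$ and $d_{t_j}=\lambda/(t_j-t_{j-1})$, with no other demand. Then $f(1)\le n+1$ and $f(\alpha)\le2\alpha$. A solution with $k$ set-ups after period 0 has holding cost at least $(n-k)\lambda$. Use $c=\alpha$ if $k\ge2n/3$, and $c=1$ otherwise. This gives

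$$R_1(\alpha,T)\ge\frac n3\min\Big\{1,\frac{\alpha}{(n+1)G_n}\Big\}. \tag{13}$$

Let $n=\lceil\min\{\sqrt\alpha,(\alpha L)^{1/3}\}\rceil$. If $\alpha\le T^2$ and $T$ is large, then $\Lambda\ge L/4$ in Lemma 1, and $(n+1)G_n=O(n^2+n^3/L)=O(\alpha)$. For bounded $T$ the order statement follows from (4).

Under the last assumptions of the theorem, $\Lambda\sim L$ and $n/L\to\infty$. Hence $(n+1)G_n\le(1+o(1))\alpha$, and (13) completes the proof. □

## 5. Robust solutions for networks

In a network one solution has to withstand every pattern of errors in (3). It will be chosen from a family that is closed under union and intersection.

Let $b\ge2$ be an integer and $J=\lceil\log_bT\rceil$. A *block* of level $j\in\{0,\dots,J\}$ is a set of integers $I=[kb^j,(k+1)b^j)$ inside $[0,b^J)$. Under inclusion the blocks form a tree with root $[0,b^J)$. A *calendar* is a set of blocks that contains the root and the parent of each of its other members.

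For $I=[l,l+|I|)$ let $I^*=[l-|I|,\,l+2|I|)$. Note that $I^*$ grows when $I$ is replaced by its parent.

Let $X=(X_i)$ consist of one calendar for each facility. It defines set-up periods as follows. For every $I=[l,l+|I|)\in X_i$, the set $S_i$ contains those of $l-|I|$, $l$ and $l+|I|$ that are periods. Put

$$r(X_i,t)=\min\{|I|-1:\ I\in X_i,\ t\in I^*\},\qquad r_p(X)=\max_{i\text{ on the route of }p}r(X_i,t_p).$$

Let $Y$ be any solution of the network. For $\mu\ge0$ define

$$D_i(I)=\frac{\operatorname{dist}(I,Y_i)}{|I|},\qquad Y_i^\mu=\{I:\ D_i(I)\le\mu\}.$$

The root has $D_i=0$, and $D_i$ is at least halved on passing to the parent. So $Y_i^\mu$ is a calendar. In particular $Y_i^0$ is a union of $|Y_i|$ paths from the root to a leaf. Counting level by level gives, for integers $m\ge1$,

$$|Y_i^m|\le(2m+1)(J+1)|Y_i|. \tag{14}$$

Unions and intersections of families of calendars are taken facility by facility.

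**Lemma 3.** *With the above notation:*

*(a) $S$ is a solution, $|S_i|\le3|X_i|$ and $a_p(S)\le r_p(X)$;*

*(b) $r_p(X\cup Y^0)\le\min\{r_p(X),\ b\,a_p(Y)\}$;*

*(c) $r_p(X\cap Y^\mu)\le\max\{r_p(X),\ 2b\,a_p(Y)/\mu\}$ for $\mu\ge2$.*

**Proof.** (a) Let $r_p(X)=b^j-1$. By passing to ancestors, every facility $i$ on the route has a block $I\in X_i$ of level $j$ with $t_p\in I^*$. Hence all these facilities have a set-up in the period $b^j\lfloor t_p/b^j\rfloor$.

For (b) and (c), let $i$ lie on the route of $p$, and let $\delta=\operatorname{dist}(t_p,Y_i)$. The definition of the age gives $\delta\le a_p(Y)$.

(b) Take a point of $Y_i$ nearest to $t_p$, and the smallest block $I$ that contains it and has $|I|\ge\delta$. Then $I\in Y_i^0$, $t_p\in I^*$ and $|I|-1\le b\delta$.

(c) Let $I$ attain $r(X_i,t_p)$. Among $I$ and its ancestors, let $I'$ be the smallest block with $|I'|\ge2\delta/\mu$. Since $t_p\in(I')^*$,

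$$\operatorname{dist}(I',Y_i)\le\delta+|I'|\le(\mu/2+1)|I'|\le\mu|I'|.$$

So $I'\in X_i\cap Y_i^\mu$. Either $I'=I$ or $|I'|<2b\delta/\mu$. □

A single set-up of $Y$ produces a path of $J+1$ blocks. Charging every block in full would therefore cost a logarithmic factor. To avoid this, blocks far down an unbranched path are discounted.

For a block $I$ of a calendar $A$, let $u_A(I)$ be the number of consecutive ancestors of $I$, beginning with its parent, that have exactly one child in $A$. Put

$$q=2^{-1/4},\qquad\kappa(A)=\sum_{I\in A}q^{u_A(I)}.$$

**Lemma 4.** *(a) Adding a path from the root to a leaf raises $\kappa(A)$ by at most $13$.*

*(b) If $B\subseteq A$ are calendars, then $\kappa(A)-\kappa(B)\ge\sum_{I\in A\setminus B}q^{u_A(I)}$.*

**Proof.** (a) Let $P$ be the lowest block of the path that belongs to $A$. The new block $k$ levels below $P$ has $u\ge k-1$. So the new blocks add at most $1/(1-q)$.

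The value $u$ of an old block changes only if $P$ is among the ancestors counted by it. There is at most one such block $k$ levels below $P$, and its new value is $k-1$. These blocks add at most $1/(1-q)$ as well. Finally $2/(1-q)<13$.

(b) Let $I\in B$. An ancestor of $I$ with exactly one child in $A$ has exactly one child in $B$. Hence $u_B(I)\ge u_A(I)$. □

**Theorem 3.** *Let $b,m\ge2$ be integers and $J=\lceil\log_bT\rceil$. Every network with the uncertainty (3) has a solution $S$ with*

$$R(S)\le30mJ+30\sqrt{\alpha b/m}+b.$$

**Proof.** Put $g=\sqrt{\alpha b/m}$ and $\gamma=g/\alpha_2$. Let $X$ minimize

$$\Phi(X)=\gamma\sum_ic_i\kappa(X_i)+\sum_pw_pr_p(X),$$

and let $S$ be the solution defined by $X$. Fix true inputs and any solution $Y$.

*Holding costs.* From $\Phi(X)\le\Phi(X\cup Y^0)$, Lemma 3(b) and Lemma 4(a),

$$\sum_pw_p\big(r_p(X)-b\,a_p(Y)\big)^+\le13\gamma\,C(Y).$$

By Lemma 3(a) and (3),

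$$H'(S)\le b\,H'(Y)+13g\,C'(Y). \tag{15}$$

*Set-up costs.* Write $u(I)=u_{X_i}(I)$ for $I\in X_i$. For every $\mu\ge2$, the inequality $\Phi(X)\le\Phi(X\cap Y^\mu)$, Lemma 3(c) and Lemma 4(b) give

$$\gamma\sum_ic_i\sum_{I\in X_i,\ D_i(I)>\mu}q^{u(I)}\le\frac{2b}\mu H(Y). \tag{16}$$

To each $I\in X_i\setminus Y_i^m$ assign the integer $k=k(I)\ge1$ with

$$m2^{k-1}<D_i(I)\le m2^k.$$

Call $I$ *heavy* if $u(I)<2k$, and *light* otherwise.

A heavy block has $q^{u(I)}\ge2^{-k/2}$. Let $n_i$ be the number of heavy blocks in $X_i$. Apply (16) with $\mu=m2^{k-1}$ to the heavy blocks with a given $k$, and sum over $k$. Then

$$\sum_ic_in_i\le\frac{4bH(Y)}{\gamma m}\sum_{k\ge1}2^{-k/2}\le\frac{10bH(Y)}{\gamma m}. \tag{17}$$

Map each light block $I$ to its ancestor $2k(I)$ levels higher. This ancestor exists because $u(I)\ge2k(I)$. It lies in $Y_i^m$ because $D_i$ is at least halved at each step.

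The map is injective. Suppose that $I$ and $I'$ have the same image $P$, with $k=k(I)\le k'=k(I')$. All blocks from $P$ down to the parent of $I'$ have exactly one child in $X_i$. So $I$ lies on the path from $P$ to $I'$, and $I=I'$ if $k=k'$. If $k<k'$, then

$$D_i(I')\ge2^{2(k'-k)}D_i(I)>m\,2^{2k'-k-1}\ge m2^{k'},$$

which contradicts the definition of $k'$.

Thus there are at most $|Y_i^m|$ light blocks. By (14),

$$|X_i|\le2|Y_i^m|+n_i\le10mJ\,|Y_i|+n_i.$$

Since $\alpha_1b/(\gamma m)=g$, Lemma 3(a), (3) and (17) yield

$$C'(S)\le30mJ\,C'(Y)+30g\,H'(Y). \tag{18}$$

Add (15) and (18), and let $Y$ be optimal for the true inputs. □

If the discount is given up, the minimization can be carried out efficiently.

**Theorem 4.** *Let $J=\lceil\log_2T\rceil$. For a network with the uncertainty (3), a solution with*

$$R(S)\le12\big(J+\alpha^{1/3}J^{2/3}\big)$$

*can be found in polynomial time. The network may be given by its list of requirements or by a bill of materials.*

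**Proof.** Let $b=2$, $m=\lceil(\alpha/J)^{1/3}\rceil$ and $\gamma=m/\alpha_2$. Modify the construction in three ways. Replace $I^*$ by $I$ in the definition of $r$. Put into $S_i$ only the left end points of the blocks of $X_i$ that are periods. Replace $\kappa(X_i)$ by $|X_i|$ in $\Phi$. Then $|S_i|\le|X_i|$, and $a_p(S)\le r_p(X)$ as before.

Let $\delta=\operatorname{dist}(t_p,Y_i)$. A block that contains $t_p$ and has size at least $\delta/\mu$ lies in $Y_i^\mu$. The argument of Lemma 3 therefore gives

$$r_p(X\cup Y^1)\le\min\{r_p(X),2a_p(Y)\},\qquad r_p(X\cap Y^m)\le\max\{r_p(X),2a_p(Y)/m\}.$$

By (14), $|Y_i^1|\le6J|Y_i|$ and $|Y_i^m|\le6mJ|Y_i|$. Comparing a minimizer $X$ with $X\cup Y^1$ and with $X\cap Y^m$ now yields

$$H'(S)\le2H'(Y)+6mJ\,C'(Y),\qquad C'(S)\le6mJ\,C'(Y)+\frac{2\alpha}{m^2}H'(Y).$$

Since $\alpha/m^2\le mJ$, the loss factor is at most $12mJ$, which implies the stated bound.

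It remains to minimize $\Phi$. Let $N_I=\{i:I\in X_i\}$. Let $W_I(N)$ be the total weight of the requirements with $t_p\in I$ whose routes lie inside $N$. Up to a constant,

$$\Phi(X)=\sum_{I\ne\text{root}}\Big(\gamma\sum_{i\in N_I}c_i-|I|\,W_I(N_I)\Big).$$

The only constraints are that $N_I$ is contained in the set belonging to the parent of $I$.

For listed requirements this is a maximum closure problem, which is solved by one minimum cut [11]. For a bill of materials, $W_I$ is supermodular and can be evaluated by one pass through the acyclic graph. So a submodular function is minimized over a lattice of sets, which is possible in polynomial time [7]. □

## 6. The worst case for networks

The term $mJ$ of Theorem 3 remains when $\alpha$ is small. The following example shows that a term of this kind is necessary.

**Lemma 5.** *Let $n\ge1$ and $\beta\ge2$ be integers with $n\le\alpha$, $\beta\ge2n^2/\alpha$ and $2\beta^n\le T$. Then $R(\alpha,T)\ge n/6$. Two stages and errors in the set-up costs alone suffice for this bound.*

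**Proof.** Let $N=\beta^n$. For each $s\in\{0,\dots,N-1\}$ and $j\in\{1,\dots,n\}$ introduce a requirement with

$$\text{due period }t=s+\beta^j,\qquad\text{route }(B_t,A_s),\qquad\text{weight }\frac{\alpha}{n\beta^j}.$$

There are $N$ downstream facilities $A_s$, each with set-up cost $1$. There are at most $2N$ upstream facilities $B_t$, each with set-up cost $n/\alpha$. Consider two cases of (3), with $\alpha_1=\alpha$ and $\alpha_2=1$.

*Case A: the set-up costs of all $A_s$ are multiplied by $\alpha$.* Serve each requirement by set-ups of both its facilities in period $s$. This shows that

$$f'\le\alpha N+Nn\cdot\frac n\alpha+Nn\cdot\frac\alpha n\le3\alpha N.$$

*Case B: the set-up costs of all $B_t$ are multiplied by $\alpha$.* Serve each requirement by set-ups of both its facilities in period $t$. This shows that $f'\le Nn+2Nn=3Nn$.

Now let $S$ be any solution. Each requirement has one of three types, according to its age $a$.

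1. If $a<\beta^j/2$, then $A_s$ has a set-up in $(s+\beta^j/2,\ s+\beta^j]$. For fixed $s$ these intervals are disjoint.
2. If $\beta^j/2\le a<\beta^{j+1}/2$, then $B_t$ has a set-up in $(t-\beta^{j+1}/2,\ t-\beta^j/2]$. For fixed $t$ these intervals are disjoint.
3. If $a\ge\beta^{j+1}/2$, then the holding cost of the requirement is at least $\alpha\beta/(2n)\ge n$.

If at least half of the $Nn$ requirements have type 1, then $S$ costs at least $\alpha Nn/2$ in Case A. Otherwise at least half have type 2 or 3. Each of these accounts for a separate cost of at least $n$ in Case B, so $S$ then costs at least $Nn^2/2$. Either way $R(S)\ge n/6$. □

The results can now be combined.

**Theorem 5.** *For $T\ge3$ and $1\le\alpha\le T^2$, the quantity $R(\alpha,T)$ lies between two positive absolute constant multiples of*

$$\begin{cases}\min\Big\{\alpha,\ \dfrac{L}{\ln(e+L^2/\alpha)}\Big\}&\text{if }\alpha\le L^2,\\[2ex](\alpha L)^{1/3}&\text{if }\alpha\ge L^2.\end{cases}$$

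*The upper bound also holds for $\alpha>T^2$.*

**Proof.** Let $\alpha\ge L^2$. Theorem 3 with $b=2$ and $m=2\lceil(\alpha/L^2)^{1/3}\rceil$ gives the upper bound. The lower bound follows from Theorem 2 and (4).

Let $\alpha\le L^2$, and put $z=L^2/\alpha\in[1,L^2]$. Apply Theorem 3 with $m=2$ and $b=\lceil2z^{1/4}\rceil$. Then

$$J\le1+L/\ln b,\qquad\sqrt{\alpha b}=O(Lz^{-3/8}),\qquad b=O(\sqrt L).$$

All three quantities are $O(L/\ln(e+z))$. Together with (4) this proves the upper bound.

For the lower bound let

$$\beta=\lceil2z\rceil+1,\qquad n=\Big\lfloor\min\Big\{\alpha,\ \frac{\ln(T/2)}{\ln\beta}\Big\}\Big\rfloor.$$

Since $\beta\ge3$, one has $n\le L$, and hence $2n^2/\alpha\le2z\le\beta$. If $n\ge1$, Lemma 5 gives the claim. If $n=0$, the expression in the theorem is bounded by a constant, and $R(\alpha,T)\ge1$ suffices. □

**Corollary.** *For $L^2\le\alpha\le T^2$, the worst-case loss factor has the order $(\alpha\ln T)^{1/3}$ in every class of networks of Section 2 that contains the one-item model. This applies in particular to serial, assembly, distribution and joint replenishment systems, and to arbitrary bills of materials.*

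The example of Lemma 5 uses set-ups shared by different products. For bills of materials without shared set-ups and $\alpha<L^2$, the worst case lies between the bounds of Theorems 2 and 5, and its exact order is not determined here.
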